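\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Which error distributions admit data reduction\\ in Bayesian regression?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the error densities $f=e^{-\rho}$ for which every Bayesian linear regression with $d$ variables and a log-concave prior can be reduced to $\operatorname{poly}(d)$ weighted observations, while the posterior is preserved up to a small total variation distance $\eps$. Among positive continuous densities that vanish at infinity, this is possible if and only if $\rho$ is a polynomial, or $\rho$ is convex and its second differences satisfy a doubling condition. In the doubling case, which includes $\ell_p$ regression for every $p>1$, a randomized rounding procedure finds $O(d^2/\eps^2)$ observations that suffice. All other log-concave errors, such as Laplace, Huber and logistic errors, need exponentially many. For the remaining densities, such as Student's $t$ and Gaussian mixtures that are not log-concave, no bound independent of the sample size exists even for $d=2$. We also prove that the exponential case is caused by atypical data. If the responses are drawn from the model, then $O(d^2/\eps^2)$ observations suffice for every log-concave error density, every log-concave prior and every design, with an absolute constant. The exponent of $d$ is optimal.
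\end{abstract}

\section{Introduction}

We study the linear model $Y=X\beta+\xi$ with $n$ observations, $d\ll n$ variables and independent errors of density $f=e^{-\rho}$. The goal is to replace the data by $k$ weighted observations, where $k$ does not depend on $n$, without changing the posterior noticeably:
\[
\begin{array}{ccc}
[X,Y] & \xrightarrow{\quad w\quad} & k\text{ weighted rows of }[X,Y]\\
\downarrow & & \downarrow\\
\text{posterior }P & \approx_\eps & \text{posterior }P_w .
\end{array}
\]
Each likelihood evaluation in the subsequent analysis then costs $O(kd)$ instead of $O(nd)$.

\citet{G17} obtained a reduction for Gaussian errors and Gaussian priors by means of random projections. They asked what can be done for other likelihoods and more general priors, and they named $\ell_p$ regression and Gaussian mixtures as candidates. We settle the question about the likelihood for reductions by weighted subsets, with arbitrary log-concave priors.

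We also ask for a stronger approximation. The Wasserstein bound of \citet{G17} allows the posterior mean to move in proportion to the norm of the residual vector. For typical data this is about $\eps\sqrt n$ posterior standard deviations, so the two posteriors may hardly overlap. We require total variation distance at most $\eps$. The probability of every credible set and every hypothesis is then correct up to $\eps$.

Our first result, Theorem~\ref{thm:main}, is the classification in Table~\ref{tab}. A log-concave density is called \emph{doubling} if doubling the step of a second difference of $\rho$, truncated at $1$, increases it by at most a constant factor (Definition~\ref{def:doubling}).

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
$\rho=-\log f$ & examples & observations needed\\
\midrule
convex and doubling & Gaussian, $\ell_p$ for $p>1$ & $O(d^2/\eps^2)$\\
convex, not doubling & Laplace, Huber, logistic & at least $e^{d/9}$\\
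non-convex polynomial of degree $r$ & $t^4-t^2$ & at most $\binom{d+r}{r}$\\
neither convex nor polynomial & Student, bimodal Gaussian mixtures & unbounded for $d\ge2$\\
\bottomrule
\end{tabular}
\caption{Worst-case size of a reduction, over all $n$, all data and all log-concave priors.}
\label{tab}
\end{table}

Our second result, Theorem~\ref{thm:model}, concerns responses that are drawn from the model. For such data the first two rows of the table merge: $O(d^2/\eps^2)$ observations suffice for every log-concave $f$. The design is arbitrary, $f$ need not be smooth, and the posterior need not be close to a Gaussian.

Both upper bounds come from one procedure. It preserves the gradient of the log-likelihood at a central point exactly and rounds the weights by a random walk. Its error is controlled by posterior leverages, whose sum is at most $d$. The doubling condition is what bounds the influence of an observation by its leverage. The reason for the second result is that every log-concave density is doubling \emph{on average}, by the triangle inequality for the Hellinger distance.

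\section{Background and Related Work}

Much of the work that followed \citet{G17} approximates the negative log-likelihood up to a multiplicative factor. This includes $p$-generalized normal models \citep{M18}, logistic and probit models \citep{H16,D24} and multivariate transformation models \citep{D26}. Since the negative log-likelihood is typically of order $n$, a factor $1\pm\eps$ does not control the total variation distance. The difficulty of the two problems is also ordered differently. Multiplicative approximation needs a number of rows that is nearly linear in $d$ for the $\ell_1$ and Huber losses, but $\Omega(d^{p/2})$ rows for $\ell_p$ with $p>2$ \citep{BLM89,J24}. For the posterior, $\ell_1$ is exponentially hard and every $p>1$ is quadratic.

Weighted subsets that approximate a posterior are known as Bayesian coresets \citep{H16,CB19}. The closest guarantees that we know are asymptotic in $n$. \citet{N22} obtain vanishing Kullback--Leibler divergence with $O(\log n)$ points for i.i.d.\ data and smooth, strongly log-concave models of fixed dimension. \citet{C24} obtains bounded divergence with $\operatorname{polylog}(n)$ points under subexponentiality and alignment conditions. He also shows, in regular models, that importance sampling needs order $n$ points and that any construction needs at least $d$. Our upper bounds hold for every $n$ and every design and do not depend on $n$. We are not aware of an earlier characterization of the likelihoods that admit small Bayesian coresets.

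Several of our tools are borrowed. Treating a Taylor term exactly and subsampling the remainder is the control variate idea \citep{BDH17}, and \citet{J24} sparsify such remainders to solve $\ell_p$ regression to high accuracy. Our walk is a version of the cube method of \citet{DT04} with nearly isotropic steps, as in \citet{B19}. Weighted posteriors were viewed as an exponential family by \citet{CBe19}. The lower bounds use random polytopes in the manner of \citet{Na03}, and the argument of \citet{L93} that non-polynomial ridge functions have a dense span. Points on a circle were used for coreset lower bounds by \citet{MSSW18}.

\section{Preliminaries}

\subsection{General notation}

We write $[n]=\{1,\dots,n\}$ and use the same symbol for a distribution and its density. The total variation distance is $\TV(P,Q)=\frac12\int|P-Q|$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a dependence is indicated. The derivative of a convex function on $\R$ is its right derivative. We often use that, for an independent copy $Z'$ of $Z$,
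\begin{equation}\label{eq:two}
\Cov(\phi'(Z),Z)=\tfrac12\E\big[(\phi'(Z)-\phi'(Z'))(Z-Z')\big],
\end{equation}
where the integrand is non-negative if $\phi$ is convex.

\subsection{Bayesian regression}

An \emph{error density} is a positive continuous probability density $f=e^{-\rho}$ on $\R$ that tends to $0$ at $\pm\infty$. The data are pairs $(x_i,y_i)\in\R^d\times\R$, $i\in[n]$, and repetitions are allowed. Rows with $x_i=0$ do not affect the posterior and are discarded. The prior $P_0$ is a log-concave probability density on $\R^d$. For $w\in[0,\infty)^n$ let
\[
P_w(\beta)\propto P_0(\beta)\exp\Big(-\sum_{i=1}^n w_i\,\rho(y_i-x_i^T\beta)\Big).
\]
The posterior $P$ corresponds to $w=(1,\dots,1)$.

\begin{definition}[$\eps$-reduction]
An $\eps$-reduction of size $k$ is a vector $w\in[0,\infty)^n$ with at most $k$ non-zero entries and $\TV(P_w,P)\le\eps$. We denote by $k_f(d,\eps)$ the least $k$, possibly infinite, such that an $\eps$-reduction of size $k$ exists for every data set and every log-concave prior in dimension $d$.
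\end{definition}

Throughout, $0<\eps\le1/10$. The lower bounds are proved for $\eps_0=10^{-5}$ and hence hold for all $\eps\le\eps_0$.

\subsection{Log-concave distributions}

Linear images of log-concave distributions are log-concave. We need two more standard facts. First, there is an absolute $c_0\in(0,1)$ such that every log-concave density $\nu$ on $\R$ with mean $\mu$ and standard deviation $\sigma$ satisfies
\begin{equation}\label{eq:env}
\frac{c_0}{\sigma}\,\mathbf 1\{|z-\mu|\le c_0\sigma\}\le\nu(z)\le\frac1{c_0\sigma}\,e^{-c_0|z-\mu|/\sigma}
\end{equation}
\citep[cf.][]{LV07}. Second, by the lemma of \citet{Bo74}, every log-concave random variable $Z$ satisfies
\begin{equation}\label{eq:borell}
\Pr(|Z|\le a)\ge\tfrac23\quad\Longrightarrow\quad\Pr(|Z|>ta)\le2^{-t/2}\ \text{ for all }t\ge1 .
\end{equation}

\subsection{The doubling condition}

For $t\in\R$ and $h\ge0$ let
\[
\Delta(t,h)=\rho(t+h)+\rho(t-h)-2\rho(t),\qquad\delta(t,h)=\min\{1,\Delta(t,h)\}.
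\]
If $\rho$ is convex, then $\rho''$ is a non-negative measure and $\Delta(t,h)=\int(h-|s-t|)_+\,\rho''(ds)$. Hence
\begin{equation}\label{eq:mono}
0\le\delta(t,h)\le\delta(t',h')\qquad\text{whenever }h'\ge h+|t-t'| .
\end{equation}

\begin{definition}[doubling]\label{def:doubling}
An error density is doubling with constant $D\ge2$ if it is log-concave and $\delta(t,2h)\le D\,\delta(t,h)$ for all $t\in\R$ and $h>0$.
\end{definition}

The integral formula shows that $f$ is doubling whenever $\rho''$ is a doubling measure in the classical sense. This covers $\rho(t)=|t|^p+\text{const}$ for $p>1$, and every $\rho$ whose second derivative lies between two positive constants. The Laplace, Huber and logistic densities are not doubling, because for them $\delta(3h/2,h)\to0$ and $\delta(3h/2,2h)\to1$ as $h\to\infty$.

\section{Theory}

We first give the rounding procedure and bound the size of its output by a sum of scores. Then we bound the scores and construct the hard instances. The main theorems are assembled in Section~\ref{sec:main}. In Sections~\ref{sec:round} and~\ref{sec:scores} the density $f$ is log-concave.

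\subsection{Rounding the weights}\label{sec:round}

\begin{definition}[pilot and scores]
A pilot is a pair $(m,\Sigma)$ with $\E_P[(\beta-m)(\beta-m)^T]\preceq\Sigma$. The exact pilot consists of the posterior mean and covariance. Put $r_i=y_i-x_i^Tm$ and $s_i=(x_i^T\Sigma x_i)^{1/2}$. The scores of order $\alpha\ge1$ are
\[
b_i=\sup_{t\ge1}\ t^{-\alpha}\,\delta(r_i,ts_i),\qquad\text{and we set}\quad A=\max\Big\{d,\sum_ib_i\Big\}.
\]
\end{definition}

The scores are positive because $\rho$ is not affine. Let $\theta=c_\alpha\eps^2/A$, where the small constant $c_\alpha$ is fixed in the proof below, and let $L=\{i:b_i<\theta\}$. Rows outside $L$ keep weight $1$. The other weights are described by a vector $u\in[0,1]^L$ through
\[
w_i(u)=u_i/u_i^0,\qquad u_i^0=b_i/\theta .
\]
The procedure starts at $u=u^0$ and keeps the $d'=d+1$ linear quantities
\begin{equation}\label{eq:constr}
\sum_{i\in L}u_i\qquad\text{and}\qquad\sum_{i\in L}w_i(u)\,\rho'(r_i)\,x_i
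\end{equation}
constant. As long as at least $2d'$ coordinates of $u$ lie in $(0,1)$, it repeats the following step.
\begin{enumerate}
\item Let $S$ consist of the first $2d'$ such coordinates. Find orthonormal vectors $v_1,\dots,v_{d'}$, supported on $S$, along which \eqref{eq:constr} is constant.
\item Let $a_j^\pm$ be the largest number not exceeding $(2d')^{-1/2}$ for which $u\pm a_j^\pm v_j\in[0,1]^L$.
\item Draw $j$ with probability proportional to $1/(a_j^+a_j^-)$. Add $a_j^+v_j$ to $u$ with probability $a_j^-/(a_j^++a_j^-)$, and add $-a_j^-v_j$ otherwise.
\end{enumerate}
Given the past, the increment $z$ satisfies, for some $\zeta>0$,
\begin{equation}\label{eq:step}
\E z=0,\qquad\E zz^T=\zeta\sum_jv_jv_j^T,\qquad\|z\|_1\le\sqrt{2d'}\,\|z\|_2\le1 .
\end{equation}

\begin{lemma}\label{lem:round}
The procedure stops after at most $n+2d'A/\theta$ steps in expectation. Its output $w(u)$ has at most $C_\alpha A^2/\eps^2$ non-zero entries, and it is an $\eps$-reduction with probability at least $9/10$.
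\end{lemma}

\begin{proof}
The process $u$ is a martingale with $\|u\|_2^2\le\sum_iu_i\le A/\theta$. Therefore
\begin{equation}\label{eq:qv}
\E\sum_{\text{steps}}\|z\|_2^2\le A/\theta .
\end{equation}
Each step has squared length $1/(2d')$ or moves a coordinate permanently to $\{0,1\}$, which gives the number of steps. The rows outside $L$ and the rows with $u_i=1$ number at most $A/\theta$ together, and fewer than $2d'$ fractional coordinates remain. This gives the size.

For the error, assume first that the prior has bounded support. Then all densities below are well defined and depend smoothly on their parameters. Put $Z_i=x_i^T(\beta-m)$. Chebyshev's inequality gives $P(|Z_i|\le3s_i)\ge8/9$. The only property of the pilot that we use is that this probability is at least $0.88$. Call a distribution $Q$ \emph{close} if it is log-concave and $\TV(Q,P)\le1/5$. By \eqref{eq:borell}, every close $Q$ satisfies
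\begin{equation}\label{eq:tail}
Q(|Z_i|>ts_i)\le2\cdot2^{-t/6}\qquad(t\ge0).
\end{equation}

\emph{Truncating the remainders.} For $i\in L$ write
\[
\rho(r_i-z)=\rho(r_i)-\rho'(r_i)z+B_i(z).
\]
The function $B_i$ is convex and non-negative, and $B_i(z)+B_i(-z)=\Delta(r_i,|z|)$. Let $T_i=b_i^{-1/\alpha}/3$. We require $c_\alpha\le3^{-\alpha}$, so that $T_i\ge1$. For $1\le t\le2T_i$ we have $b_it^\alpha<1$, and hence $B_i(\pm ts_i)\le b_it^\alpha$.

Let $\tilde B_i\le B_i$ be the convex function that equals $B_i$ on $[-T_is_i,T_is_i]$ and is continued by tangents. By convexity, their slopes are at most $b_i(2T_i)^\alpha/(T_is_i)$ in absolute value. It follows that
\[
0\le\tilde B_i(z)\le2^\alpha b_i\,(1+|z|/s_i)^\alpha\qquad(z\in\R).
\]
Let $G_i=\tilde B_i(Z_i)/u_i^0$ and $\mathcal E=\{\beta:|Z_i|\le T_is_i\text{ for all }i\in L\}$. By \eqref{eq:tail} there is $K=K(\alpha)\ge1$ such that every close $Q$ satisfies
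\begin{equation}\label{eq:mom}
\|G_i\|_{L^3(Q)}\le K\theta,\qquad Q(\mathcal E^c)\le\sum_{i\in L}2\cdot2^{-T_i/6}\le K\sum_{i\in L}b_i^2\le K\theta A .
\end{equation}
We fix $c_\alpha$ so small that also $K^2\theta A\le\eps^2/40$.

Let $\tilde P_u$ be the log-concave density obtained from $P_{w(u)}$ by replacing $B_i$ with $\tilde B_i$ for all $i\in L$. Suppose that $Q$ is close and $Q'\propto Qe^{-R}$, where $R\ge0$ vanishes on $\mathcal E$. Then $Q'\ge Q$ on $\mathcal E$, so $\TV(Q,Q')\le Q(\mathcal E^c)\le\eps/4$. In particular,
\begin{equation}\label{eq:back}
\TV(\tilde P_u,P_{w(u)})\le\eps/4\qquad\text{whenever $\tilde P_u$ is close.}
\end{equation}
The same observation applies to $Q'=P$ and $Q=Q_s\propto P^{1-s}\tilde P_{u^0}^{\,s}$ for $s\in[0,1]$. It shows that $\TV(Q_s,P)$ takes no value in $(\eps/4,1/5]$. This distance is continuous in $s$ and vanishes at $s=0$. Hence $\TV(\tilde P_{u^0},P)\le\eps/4$.

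\emph{The potential.} The linear terms are preserved by \eqref{eq:constr}. Along the walk we therefore have
\[
\tilde P_u\propto\tilde P_{u^0}\exp\Big(-\sum_{i\in L}(u_i-u_i^0)G_i\Big).
\]
Let $\Phi(u)=\operatorname{KL}(\tilde P_{u^0}\|\tilde P_u)$, which is a linear function plus the logarithm of the normalizing constant. With $G_z=\sum_iz_iG_i$, the second derivative of $s\mapsto\Phi(u+sz)$ is the variance of $G_z$ under $\tilde P_{u+sz}$. The third derivative is minus its third central moment.

Suppose that $\Phi(u)\le\eps^2/2$. Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
\TV(\tilde P_u,P)\le\eps/2+\eps/4<1/10 .
\end{equation}
Let $z$ be a possible increment. While $\tilde P_{u+sz}$ is close, its speed in total variation is at most $\frac12\E|G_z-\E G_z|\le K\theta\|z\|_1<1/10$. So it stays close for all $s\in[0,1]$, and \eqref{eq:mom} holds on the whole segment. Let $\mathcal J$ be the covariance matrix of $(G_i)_{i\in S}$ under $\tilde P_u$. Taylor's formula yields
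\[
\Phi(u+z)\le\Phi(u)+\nabla\Phi(u)^Tz+\tfrac12z^T\mathcal Jz+\tfrac16\,(2K\theta\|z\|_1)^3 .
\]
By \eqref{eq:step}, the linear term has mean zero, and
\[
\E z^T\mathcal Jz\le\zeta\operatorname{tr}\mathcal J\le2d'\zeta K^2\theta^2=2K^2\theta^2\,\E\|z\|_2^2 .
\]
The cubic term is at most $\frac83d'K^3\theta^3\|z\|_2^2\le K^2\theta^2\|z\|_2^2$. Thus $\Phi$ increases in expectation by at most $2K^2\theta^2\E\|z\|_2^2$.

For the analysis, stop the walk when $\Phi$ first exceeds $\eps^2/2$. By \eqref{eq:qv}, the stopped process satisfies $\E\Phi\le2K^2\theta A\le\eps^2/20$ at all times. So the threshold is exceeded with probability at most $1/10$. If it is never exceeded, \eqref{eq:back} and \eqref{eq:pinsker} give $\TV(P_{w(u)},P)\le\eps$.

\emph{General priors.} Restrict the prior to the ball of radius $R\in\mathbb N$ and keep the same pilot. The bound $0.88$ holds for large $R$, and the procedure does not depend on $R$. With probability at least $9/10$, its output is therefore an $\eps$-reduction for infinitely many $R$. Letting $R\to\infty$ finishes the proof.
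\end{proof}

The last paragraph also covers improper log-concave priors, provided that $P$ is proper. Indeed, if $P_w$ were improper, its restricted versions would lose all their mass on bounded sets and could not stay near $P$.

\subsection{Bounding the scores}\label{sec:scores}

We now use the exact pilot. Then $r_i$ and $s_i$ are the posterior mean and standard deviation of the residual $R_i=y_i-x_i^T\beta$. Define the \emph{posterior leverage}
\[
\lambda_i=\Cov_P(\rho'(R_i),R_i)\ge0 .
\]
For Gaussian errors and a flat prior this is the usual statistical leverage score.

\begin{lemma}\label{lem:lev}
$\sum_i\lambda_i\le d$.
\end{lemma}

\begin{proof}
Write $P=e^{-V}$ with $V=V_0+F$, where $F=\sum_i\rho(R_i)$ and $V_0$ is convex. Both summands have affine minorants and $V$ is $P$-integrable, so both are $P$-integrable. For $t\in(0,1)$ let $\beta_t=m+t(\beta-m)$. A change of variables gives $\E e^{V(\beta)-V(\beta_t)}\le t^{-d}$, so $\E[V(\beta)-V(\beta_t)]\le d\log(1/t)$ by Jensen's inequality. Moreover,
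\[
\E V_0(\beta_t)\le(1-t)V_0(m)+t\,\E V_0(\beta)\le\E V_0(\beta).
\]
Hence $\E[F(\beta)-F(\beta_t)]\le d\log(1/t)$. Divide by $1-t$ and let $t\uparrow1$. The difference quotients increase almost surely to $\sum_i\rho'(R_i)(R_i-r_i)$, and monotone convergence gives the claim.
\end{proof}

\begin{lemma}\label{lem:doub}
If $f$ is doubling with constant $D$, the scores of order $\alpha=\log_2D$ satisfy $\sum_ib_i\le C_Dd$.
\end{lemma}

\begin{proof}
Let $h=c_0s_i/2$. By \eqref{eq:env}, each of the events $R_i\ge r_i+h$ and $R_i\le r_i-h$ has probability at least $c_0^2/2$. So \eqref{eq:two} gives
\[
\lambda_i\ge c\,h\,\big(\rho'(r_i+h)-\rho'(r_i-h)\big)\ge c\,\delta(r_i,h).
\]
Iterating the doubling condition gives $\delta(r_i,ts_i)\le D(2t/c_0)^\alpha\delta(r_i,h)$ for $t\ge1$. Thus $b_i\le C_D\lambda_i$, and Lemma~\ref{lem:lev} applies.
\end{proof}

Without doubling, $b_i$ can be much larger than $\lambda_i$. We will show that $\E b_i\le C\,\E\lambda_i$ still holds when the data come from the model. The following one-dimensional lemma says that the leverage detects curvature around any point where the posterior density is not too small.

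\begin{lemma}\label{lem:point}
Let $\psi\propto\nu e^{-\phi}$ be a probability density, where $\nu$ is log-concave and $\phi:\R\to\R$ is convex. Suppose that $h\psi(z)\ge\eta>0$ and that $\nu$ varies by a factor of at most $c_0^{-2}$ on $I=[z-h,z+h]$. Then
\[
\Cov_\psi(\phi'(Z),Z)\ge c_\eta\min\{1,\ \phi(z+h)+\phi(z-h)-2\phi(z)\}.
\]
\end{lemma}

\begin{proof}
After an affine change of variable, $z=0$ and $h=1$. If $\psi(1)$ or $\psi(-1)$ is at least $\psi(0)/2$, then $\psi(I)\ge\eta/2$. Otherwise log-concavity gives $\psi(\pm(t+1))\le\psi(\pm t)/2$ for $t\ge0$, and so $\psi(I)\ge1/2$. Let $\chi$ be the probability density proportional to $e^{-\phi}\mathbf 1_I$. On $I$ it agrees with $\psi/\psi(I)$ up to the factor $c_0^{-2}$. Thus $\chi(0)\ge c_0^2\eta$ and $\psi\ge c_\eta\chi$. By \eqref{eq:two} it suffices to prove the bound for $\chi$.

Let $\mu$ and $\sigma$ be the mean and standard deviation of $\chi$. If $\sigma$ is below a threshold that depends only on $\eta$, then \eqref{eq:env} and the bound on $\chi(0)$ force $|\mu|\le1/2$, and then $\chi(\pm1)\le1/4$. Integration by parts gives
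\[
\Cov_\chi(\phi'(Z),Z)=1-\chi(1)(1-\mu)-\chi(-1)(1+\mu)\ge\tfrac12 .
\]

Otherwise $\chi\le M$ for some $M=M(\eta)$. Let $z_0$ be the median of $\chi$, let $\ell=\phi'(z_0)$, and put $B(t)=\phi(t)-\phi(z_0)-\ell(t-z_0)\ge0$. On $I$ we have $\chi(t)=\chi(z_0)e^{-\ell(t-z_0)-B(t)}$. If $\ell\neq0$, integrating over the side of $z_0$ where $\ell(t-z_0)\ge0$ gives $1/2\le M/|\ell|$. So $|\ell|\le2M$, and $\chi$ agrees with $\chi(z_0)e^{-B}$ on $I$ up to the factor $e^{4M}$. Keeping in \eqref{eq:two} only the pairs on opposite sides of $z_0$, we get
\[
\Cov_\chi(\phi'(Z),Z)\ge\tfrac12\int_IB'(t)(t-z_0)\chi(t)\,dt .
\]
On the left half of $[z_0,1]$ we have $B\le B(1)/2$, and this half carries at least half of the integral of $e^{-B}$. Therefore
\[
\int_{z_0}^1B'(t)(t-z_0)e^{-B(t)}dt=\int_{z_0}^1\big(e^{-B(t)}-e^{-B(1)}\big)dt\ge\tfrac12\big(1-e^{-B(1)/2}\big)\int_{z_0}^1e^{-B(t)}dt .
\]
As $\chi([z_0,1])=1/2$, the covariance is at least $c_\eta\min\{1,B(1)\}$. The same holds with $B(-1)$. Finally, $\phi(1)+\phi(-1)-2\phi(0)\le B(1)+B(-1)$.
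\end{proof}

\begin{lemma}\label{lem:avg}
Fix $X$. Let $\beta\sim P_0$ and $Y=X\beta+\xi$, where the $\xi_i\sim f$ are independent of each other and of $\beta$. Then the scores of order $3$ satisfy $\E\sum_ib_i\le Cd$.
\end{lemma}

\begin{proof}
Let $H(h)=\frac12\int(\sqrt{f(t+h)}-\sqrt{f(t)})^2dt$. For a single error $\xi\sim f$,
\[
\E\big[1-e^{-\Delta(\xi,h)/2}\big]=1-\int\sqrt{f(t+h)f(t-h)}\,dt=H(2h).
\]
In particular, $H$ is non-decreasing on $[0,\infty)$. Its square root is subadditive by the triangle inequality. Since $\frac13\min\{1,x\}\le1-e^{-x/2}\le\min\{1,x\}$ for $x\ge0$, we obtain
\begin{equation}\label{eq:hell}
H(2h)\le\E\,\delta(\xi,h)\le3H(2h),\qquad H(th)\le(1+t)^2H(h)\quad(t\ge0).
\end{equation}

Fix $i$ and condition on all $y_j$ with $j\ne i$. Let $Z$ be $x_i^T\beta$ minus its conditional mean. It has a log-concave density $\nu$ with some standard deviation $\sigma$, and it is independent of $\xi=\xi_i$. Let $g$ be the density of $y=Z+\xi$. Under the full posterior, $Z$ has the density $\nu_y(z)=\nu(z)f(y-z)/g(y)$. If $\mu_y$ denotes its mean, then $r_i=y-\mu_y$, and $s_i$ is its standard deviation. We have $g(y)=\E f(y-Z')$ for an independent copy $Z'$ of $Z$. Convexity of $b\mapsto(\sqrt a-\sqrt b)^2$ and \eqref{eq:hell} give
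\begin{equation}\label{eq:W}
\iint\nu(z)\big(\sqrt{f(y-z)}-\sqrt{g(y)}\big)^2dz\,dy\le2\,\E H(|Z-Z'|)\le12H(\sigma).
\end{equation}
We compare both $\E b_i$ and $\E\lambda_i$ with $H(\sigma)$.

\emph{The score.} The left side of \eqref{eq:W} equals $\E\int(\sqrt{\nu_y}-\sqrt\nu)^2\ge\E\TV(\nu_y,\nu)^2$. So the event $\TV(\nu_y,\nu)>1/5$ has probability at most $300H(\sigma)$, and on this event we use $b_i\le1$. Otherwise $\nu_y([-3\sigma,3\sigma])\ge2/3$, and \eqref{eq:borell} gives $|\mu_y|+s_i\le C\sigma$. Since $r_i-\xi=Z-\mu_y$, inequality \eqref{eq:mono} then yields
\[
b_i\le\sum_{j\ge0}8^{-j}\,\delta\big(\xi,\ |Z|+C2^j\sigma\big).
\]
By independence and \eqref{eq:hell}, the $j$-th term has expectation at most $C2^{-j}H(\sigma)$. Altogether $\E b_i\le CH(\sigma)$.

\emph{The leverage.} Let $h=c_0\sigma/2$. By \eqref{eq:env} and \eqref{eq:hell} there is an absolute $c_1\in(0,1)$ with
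\[
\E\big[\delta(\xi,h)\,\mathbf 1\{|Z|\le h\}\big]\ge c_1H(\sigma).
\]
Let $\kappa=c_1/96$. Wherever $f(y-z)<\kappa g(y)$, we have $f(y-z)\le4\kappa(\sqrt{g(y)}-\sqrt{f(y-z)})^2$. So by \eqref{eq:W} the event $f(\xi)<\kappa g(y)$ has probability at most $c_1H(\sigma)/2$. If this event fails and $|Z|\le h$, then $h\nu_y(Z)\ge\kappa c_0^2/2$. Lemma~\ref{lem:point} then applies at the point $Z$, with $\psi=\nu_y$ and $\phi=\rho(y-\cdot)$, and gives $\lambda_i\ge c\,\delta(\xi,h)$. As $\delta\le1$, we conclude that $\E\lambda_i\ge cH(\sigma)$.

Thus $\E b_i\le C\,\E\lambda_i$. Remove the conditioning, sum over $i$ and apply Lemma~\ref{lem:lev}.
\end{proof}

\subsection{Lower bounds}

We begin with the quadratic bound.

\begin{lemma}\label{lem:quad}
If $\rho$ is convex and has a positive second derivative at some point $t_0$, then $k_f(d,\eps_0)>d(d-1)/4$ for $d\ge2$.
\end{lemma}

\begin{proof}
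Take the standard Gaussian prior. For each pair $i<j$ in $[d]$ take $M$ copies of each of the two observations $(\pm h(e_i-e_j),t_0)$, where $e_i$ are the unit vectors and $h^2=1/(2dM\rho''(t_0))$. As $M\to\infty$, the posterior converges in total variation to the centered Gaussian with precision matrix $\Lambda=2I-\mathbf 1\mathbf 1^T/d$. Suppose that for every $M$ there is an $\eps_0$-reduction of size at most $d(d-1)/4$. Up to a constant, its negative log-density is
\[
\tfrac12\|\beta\|_2^2+\ell^T\beta+\sum_{i<j}c_{ij}(1+o(1))(\beta_i-\beta_j)^2 .
\]
Here $\ell$ and $c_{ij}\ge0$ depend on $M$, and at least half of the $c_{ij}$ vanish. The summands are non-negative convex functions of $\beta_i-\beta_j$, and $o(1)$ is uniform on compact sets.

For large $M$, the marginal density of $\beta_i-\beta_j$ is log-concave and within $2\eps_0$ of $N(0,1)$. It has constant mass on $[-2,-1]$ and on $[1,2]$, so it is bounded below on $[-1,1]$, and it is bounded above by \eqref{eq:env}. The second difference of its negative logarithm at $0$, with step $1$, is thus bounded. It is also at least $(2+o(1))c_{ij}$, so $c_{ij}$ is bounded. Then $\ell$ is bounded as well, since otherwise the mass of every fixed ball would tend to zero along a subsequence.

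A subsequence therefore converges to a Gaussian within $\eps_0$ of $N(0,\Lambda^{-1})$, whose precision matrix $\Lambda'$ vanishes in at least half of the off-diagonal entries. Hence $\|\Lambda'-\Lambda\|_F\ge1/2$ and $\|\Lambda^{-1/2}\Lambda'\Lambda^{-1/2}-I\|_F\ge1/4$. Taking differences of two independent copies shows that the centered Gaussians with these precision matrices are within $2\eps_0$. By \citet[Theorem~1.1]{DMR}, their distance is at least $\frac1{100}\min\{1,\|\Lambda^{-1/2}\Lambda'\Lambda^{-1/2}-I\|_F\}\ge1/400$. This is a contradiction.
\end{proof}

The two larger bounds rest on one counting argument. If the data can switch many regions of the parameter space on and off independently, then some reduction must be large.

\begin{lemma}\label{lem:count}
Fix a prior, a set $\mathcal O$ of $n_0$ observations and a probability density $Q$. Let $N\ge16$, and let $\Omega_1,\dots,\Omega_N$ be disjoint sets with $Q(\Omega_j)\ge1/(240N)$. Suppose that for every non-empty $J\subseteq[N]$ there are
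\begin{enumerate}
\item a set $W_J$ that contains $\Omega_j$ for $j\in J$ and is disjoint from $\Omega_j$ for $j\notin J$, and
\item a data set of copies of elements of $\mathcal O$ whose posterior is within $\eps_0$ of $Q_J=Q(\cdot\mid W_J)$.
\end{enumerate}
If all these data sets have $\eps_0$-reductions of size $k$, then $k+1\ge cN/\log(n_0N)$.
\end{lemma}

\begin{proof}
By the Gilbert--Varshamov bound there is a family of at least $e^{N/8}-1$ non-empty sets $J$ that pairwise differ in at least $N/4$ elements. For two of them, $Q(W_J\triangle W_{J'})\ge1/960$.

Let $P_J$ be the reduced posterior and $U_J=\{P_J>Q/2\}$. On $U_J\triangle W_J$ we have $|P_J-Q_J|\ge Q/2$. Since $\TV(P_J,Q_J)\le2\eps_0$, this gives $Q(U_J\triangle W_J)\le8\eps_0$, and hence $Q(U_J\triangle U_{J'})\ge1/2000$. Draw $T=3000N$ independent points from $Q$. As $4^Ne^{-T/2000}<1$, there is an outcome on which the sets $U_J$ of the family have distinct traces.

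There are at most $n_0^k$ choices for the observations in a reduction. Once they are fixed, the condition $\beta\in U_J$ is a strict affine inequality in the $k$ weights and the logarithm of the normalizing constant. Any $T$ such inequalities in $k+1$ variables produce at most $(T+1)^{k+1}$ truth patterns. Thus $e^{N/8}-1\le n_0^k(T+1)^{k+1}$.
\end{proof}

A failure of doubling allows the likelihood to imitate a hard constraint.

\begin{lemma}\label{lem:exp}
If $f$ is log-concave and not doubling, then $k_f(d,\eps_0)\ge e^{d/9}$ for all $d$ above an absolute constant. The prior can be taken to be standard Gaussian.
\end{lemma}

\begin{proof}
\emph{Slabs.} For each integer $l\ge2$ there are $t_l$ and $h$ with $\delta(t_l,2h)>l^{2l}\delta(t_l,h)$. Dividing $[h,2h]$ geometrically into $l$ parts, we find $h_l$ with
\[
\tau_l:=\delta(t_l,2^{1/l}h_l)>l^2\delta(t_l,h_l).
\]
For $M_l=\lceil l/\tau_l\rceil$ this gives $M_l\Delta(t_l,h_l)\le2/l$ and $M_l\Delta(t_l,2^{1/l}h_l)\ge l$. Given $v\in\R^d$, take $M_l$ copies of each of the observations $(\pm h_lv,t_l)$. Their likelihood is proportional to $\exp(-M_l\Delta(t_l,h_l|v^T\beta|))$. This function is at most $1$ and converges pointwise to $\mathbf 1\{|v^T\beta|\le1\}$. So with a wide isotropic Gaussian prior and large $l$, the posterior approximates the uniform distribution on any bounded finite intersection of such slabs arbitrarily well. Each slab uses two distinct observations. Rescaling $\beta$ makes the prior standard.

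\emph{Cells.} Let $Q$ be uniform on the unit ball. Let $a$ and $a'$ be the probabilities of $|\beta_1|>1/2$ on the unit sphere and in the ball, respectively. Then $a'\le a\le2e^{-d/8}$ \citep{Ba97}. The density of $\beta_1$ on the sphere is proportional to $(1-t^2)^{(d-3)/2}$, so the range $1/2<|t|\le3/4$ has probability at least $a/2$. In this range the density for the ball is at least $1-t^2\ge7/16$ times as large. Hence $a'\ge a/5$.

Draw $N_0=\lfloor1/(2a)\rfloor$ independent uniform unit vectors $v_j$. Let $\Omega_j$ be the set of points in the ball that satisfy $|v_j^T\beta|>1/2$ for this index and for no other. Then $Q(\Omega_j)\le a'$ and $\E Q(\Omega_j)\ge a'(1-N_0a)\ge a'/2$. So for some outcome, $N\ge N_0/3$ of the cells satisfy $Q(\Omega_j)\ge a'/4\ge1/(240N)$. Number these cells $1,\dots,N$, and note that $N\ge e^{d/8}/24$.

Let $W_J$ be the part of the ball where $|v_j^T\beta|\le1/2$ for all $j\in[N]\setminus J$. This set has the first property in Lemma~\ref{lem:count}, and $Q(W_J)\ge1/2$. The slabs given by a $(c/d)$-net of the sphere intersect in a polytope that contains the ball and exceeds its volume by a factor of at most $1+\eps_0/4$. The net can be chosen with $e^{O(d\log d)}$ elements. By the first part of the proof, the second property therefore holds with $n_0\le2N+e^{O(d\log d)}$. Lemma~\ref{lem:count} gives $k+1\ge c\,e^{d/8}/(d\log d)$.
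\end{proof}

A failure of convexity allows the likelihood to confine the posterior to the vertices of a polygon. Non-polynomiality then allows it to prescribe their probabilities.

\begin{lemma}\label{lem:inf}
If $\rho$ is neither convex nor a polynomial, then $k_f(d,\eps_0)=\infty$ for all $d\ge2$. If $\rho$ is smooth and non-polynomial on some open interval, the prior can be taken to be standard Gaussian.
\end{lemma}

\begin{proof}
It suffices to treat $d=2$, because we can append zero columns and independent Gaussian parameters. Fix a large $N$. In this proof, rotations are by multiples of $2\pi/N$.

\emph{Confining the posterior.} There are $a$ and $y$ with $\frac1{2\pi}\int_0^{2\pi}\rho(y-a\cos\vartheta)\,d\vartheta<\rho(y)$. Otherwise every mollification of $\rho$ would satisfy the reverse inequality. Letting $a\to0$ would show that it is convex, and so $\rho$ would be convex. Let $\omega_1,\dots,\omega_N$ be the rotations of a unit vector, and put
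\[
G(\beta)=\sum_{l=1}^N\rho(y-a\,\omega_l^T\beta).
\]
This function is rotation invariant and tends to infinity with $\|\beta\|_2$. For large $N$ we have $G(\omega_1)<G(0)$. Let $v\ne0$ be a global minimizer of least norm, with rotations $v_1,\dots,v_N$. These are the only minimizers in their convex hull. Take the uniform prior on that polygon and $M$ copies of each observation $(a\omega_l,y)$. The resulting posteriors $Q_M$ are rotation invariant and converge weakly to the uniform distribution on $\{v_1,\dots,v_N\}$.

\emph{Prescribing the probabilities.} Call $(\rho(y-x^Tv_j))_{j\le N}$ the profile of an observation $(x,y)$. We claim that for every $\eta>0$ the profiles whose entries differ by less than $\eta$ span $\R^N$. The corresponding observations form an open set that contains $\{0\}\times\R$. Let $q$ be orthogonal to all these profiles, and let $\phi$ be a mollification of $\rho$ by a compactly supported kernel. For all $x$ and $y$ we then have $\sum_jq_j\phi(y-s\,x^Tv_j)=0$ for small $|s|$. Differentiating $r$ times at $s=0$ gives
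\[
\phi^{(r)}(y)\sum_jq_j(x^Tv_j)^r=0 .
\]
Since $\rho$ is not a polynomial, for each $r\ge0$ there are $\phi$ and $y$ with $\phi^{(r)}(y)\ne0$. Choose $x$ such that the numbers $x^Tv_j$ are distinct. Their Vandermonde matrix is invertible, so $q=0$, as claimed.

Fix $N$ observations whose profiles form such a basis. For non-empty $J\subseteq[N]$, expand the vector $(\eta^{-1}\mathbf 1\{j\notin J\})_j$ in this basis and round the coefficients to integers. The entries of the rounding error differ by at most $N\eta$. The profiles of the $N$ rotations of one observation sum to a constant vector. So, up to a constant, a coefficient $-1$ can be replaced by one copy of each of the other $N-1$ rotations. We obtain a data set whose likelihood, normalized on the vertices, is within $\eps_0/2$ of the uniform distribution on $\{v_j:j\in J\}$, provided that $\eta$ is small.

Add this data set to the one that defines $Q_M$. Let $\Omega_j$ be the open sector of angle $2\pi/N$ centered on $v_j$, and let $W_J=\bigcup_{j\in J}\Omega_j$. Then $Q_M(\Omega_j)=1/N$. The added likelihood is bounded and continuous, so for large $M$ the posterior is within $\eps_0$ of $Q_M(\cdot\mid W_J)$ for every $J$. Lemma~\ref{lem:count} with $n_0=O(N^2)$ gives $k+1\ge cN/\log N$. Since $N$ was arbitrary, the first statement follows.

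\emph{A Gaussian prior.} Only the construction of $Q_M$ has to change. With the prior $N(0,(\tau M)^{-1}I)$, the same data give a posterior proportional to $\exp(-M(G+\tau\|\beta\|_2^2/2))$. Let first $M\to\infty$ and then $\tau\to0$. A subsequence converges weakly to a rotation invariant measure on the minimizers of $G$ of least norm, which lie on a circle. We now let $v$ be a point of its support.

Choose $y'$ in the given interval with $\rho^{(N)}(y')\ne0$. Add $\lceil s^{-N-1/2}\rceil$ copies of each rotation of $(s\omega,y')$, where $\omega$ is the unit vector at angle $\vartheta_0$. The sum $\sum_l\cos^j(\vartheta-2\pi l/N)$ is constant for $j<N$, and for $j=N$ it equals a constant plus $2^{1-N}N\cos N\vartheta$. By Taylor's formula, the added negative log-likelihood on the circle is
\[
\text{const}+c's^{-1/2}\cos N(\vartheta-\vartheta_0)+o(1)\qquad(s\to0),
\]
with $c'\ne0$. Choose $\vartheta_0$ so that the middle term is minimal at $v$. A diagonal sequence gives rotation invariant posteriors $Q_M$ that converge to the uniform distribution on the rotations of $v$. Each uses at most $2N$ distinct observations and an isotropic Gaussian prior. The second part of the proof applies unchanged, and a final rescaling makes the prior standard.
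\end{proof}

\subsection{Main results}\label{sec:main}

\begin{theorem}[classification]\label{thm:main}
Let $f=e^{-\rho}$ be an error density. Exactly one of the following cases occurs.
\begin{enumerate}
\item[(a)] $f$ is doubling with some constant $D$. Then $k_f(d,\eps)\le C_D\,d^2/\eps^2$.
\item[(b)] $f$ is log-concave and not doubling. Then $k_f(d,\eps_0)\ge e^{d/9}$ for all large $d$.
\item[(c)] $\rho$ is a non-convex polynomial of degree $r$. Then $k_f(d,\eps)\le\binom{d+r}{r}$.
\item[(d)] $\rho$ is neither convex nor a polynomial. Then $k_f(d,\eps_0)=\infty$ for all $d\ge2$.
\end{enumerate}
In particular, for fixed $\eps\le\eps_0$, the size $k_f(d,\eps)$ is polynomially bounded in $d$ if and only if $f$ is doubling or $\log f$ is a polynomial.
\end{theorem}

\begin{proof}
Part (a) follows from Lemmas~\ref{lem:round} and~\ref{lem:doub}. Parts (b) and (d) are Lemmas~\ref{lem:exp} and~\ref{lem:inf}. In case (c), the functions $\beta\mapsto\rho(y_i-x_i^T\beta)$ lie in a space of dimension $\binom{d+r}{r}$. By Carath\'eodory's theorem for cones, their sum is a non-negative combination of at most that many of them.
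\end{proof}

Case (d) contains every Student density and every finite Gaussian mixture that is not log-concave. For a mixture, $\rho$ grows at most quadratically, so it could be a polynomial only if it were convex. In both examples $\rho$ is analytic, so the lower bound holds with a standard Gaussian prior.

The obstacle in case (b) is not specific to subsets. The proof produces $\exp(\Omega(e^{d/8}))$ posteriors that are pairwise more than $2\eps_0$ apart. Any summary from which they can be recovered within $\eps_0$ therefore needs $\Omega(e^{d/8})$ bits. This is not a matter of numerical precision, since each of them is within $\eps_0$ of a density bounded by $2Q$, for one fixed $Q$.

\begin{theorem}[data from the model]\label{thm:model}
There is an absolute constant $C$ with the following property. Let $f$ be any log-concave error density, $P_0$ any log-concave prior and $X\in\R^{n\times d}$ any design. Draw $\beta\sim P_0$ and $Y=X\beta+\xi$ with independent errors of density $f$. For every $\gamma\in(0,1)$, with probability at least $1-\gamma$ the data have an $\eps$-reduction of size $Cd^2/(\gamma\eps)^2$.
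\end{theorem}

\begin{proof}
By Lemma~\ref{lem:avg} and Markov's inequality, $A\le Cd/\gamma$ with probability at least $1-\gamma$. Apply Lemma~\ref{lem:round} with $\alpha=3$.
\end{proof}

The order $d^2$ is optimal here as well. For Gaussian errors the precision matrices in Lemma~\ref{lem:quad} do not depend on $Y$, so that lower bound holds for every response vector.

For $\ell_p$ regression the reduction is a linear map, as in the scheme of \citet{G17}, although the map now depends on the data.

\begin{corollary}[$\ell_p$ regression]
Let $f(t)\propto e^{-|t|^p}$ with $p>1$. For every data set and every log-concave prior there is $\Pi\in\R^{k\times n}$ with $k\le C_pd^2/\eps^2$ such that the posteriors given $[X,Y]$ and $[\Pi X,\Pi Y]$ are within $\eps$ in total variation. Moreover, $k_f(d,\eps_0)=\Theta_p(d^2)$. In contrast, $k_f(d,\eps_0)$ is at least exponential in $d$ for $p=1$, and it is infinite for $0<p<1$ and $d\ge2$.
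\end{corollary}

\begin{proof}
Let $\Pi$ select the rows of an $\eps$-reduction and multiply row $i$ by $w_i^{1/p}$. The bounds follow from Theorem~\ref{thm:main} and Lemma~\ref{lem:quad}.
\end{proof}

Theorem~\ref{thm:main}(a) also covers an unknown error scale $\varsigma$ with flat priors on $\beta$ and $\varsigma$, provided that $n\ge d+2$ and the posterior is proper. Use the parameter $(\tau\beta,\tau)$ with $\tau=1/\varsigma$, the covariates $(x_i,-y_i)$ and responses zero. The remaining factor $\tau^{n-d-2}\mathbf 1\{\tau>0\}$ is kept exactly and acts as an improper log-concave prior.

Finally, the exact pilot is not needed. If a pilot satisfies $\Sigma\preceq\kappa^2\Cov_P(\beta)$, then by \eqref{eq:mono} its scores exceed the exact ones by a factor of at most $(2\kappa)^\alpha$. With high constant probability, $O(d)$ independent posterior draws give such a pilot with constant $\kappa$ \citep{ALPT}. Lemma~\ref{lem:round} remains valid for upper bounds on the scores, so the supremum may be taken over powers of two and multiplied by $2^\alpha$. Given the pilot and an upper bound on $A$, the procedure reads the rows once, stores $O(A^2/\eps^2)$ of them, and uses $O(d^3)$ arithmetic operations per step.

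\section{Conclusion}

We have characterized the error densities for which Bayesian linear regression with a log-concave prior can always be reduced to polynomially many weighted observations. Apart from the finite-dimensional case of polynomial $\rho$, the deciding property is the doubling condition. Of the two likelihoods proposed by \citet{G17}, $\ell_p$ regression admits a reduction of quadratic size for every $p>1$, while Gaussian mixtures in general admit none of bounded size. For data drawn from the model, all log-concave errors admit a reduction of quadratic size.

Our results are theoretical, and several questions remain open. We have not determined the optimal dependence on $\eps$. The procedure needs a pilot, so it is not oblivious in the way a random projection is, and it would be useful to know how cheaply a pilot can be computed. Hierarchical priors that are not log-concave are not covered. The hard instances for Student and mixture errors are far from typical, and we do not know whether Theorem~\ref{thm:model} has an analogue for these densities.

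\begin{thebibliography}{99}
\small
\bibitem[Adamczak et~al.(2010)]{ALPT} Adamczak, R., Litvak, A., Pajor, A., and Tomczak-Jaegermann, N. (2010). Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. \emph{J. Amer. Math. Soc.}, 23.
\bibitem[Ball(1997)]{Ba97} Ball, K. (1997). An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}. Cambridge University Press.
\bibitem[Bansal(2019)]{B19} Bansal, N. (2019). On a generalization of iterated and randomized rounding. In \emph{STOC}.
\bibitem[Bardenet et~al.(2017)]{BDH17} Bardenet, R., Doucet, A., and Holmes, C. (2017). On Markov chain Monte Carlo methods for tall data. \emph{J. Mach. Learn. Res.}, 18.
\bibitem[Borell(1974)]{Bo74} Borell, C. (1974). Convex measures on locally convex spaces. \emph{Ark. Mat.}, 12.
\bibitem[Bourgain et~al.(1989)]{BLM89} Bourgain, J., Lindenstrauss, J., and Milman, V. (1989). Approximation of zonoids by zonotopes. \emph{Acta Math.}, 162.
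\bibitem[Campbell(2024)]{C24} Campbell, T. (2024). General bounds on the quality of Bayesian coresets. In \emph{NeurIPS}. arXiv:2405.11780.
\bibitem[Campbell and Beronov(2019)]{CBe19} Campbell, T. and Beronov, B. (2019). Sparse variational inference: Bayesian coresets from scratch. In \emph{NeurIPS}.
\bibitem[Campbell and Broderick(2019)]{CB19} Campbell, T. and Broderick, T. (2019). Automated scalable Bayesian inference via Hilbert coresets. \emph{J. Mach. Learn. Res.}, 20.
\bibitem[Deville and Till\'e(2004)]{DT04} Deville, J.-C. and Till\'e, Y. (2004). Efficient balanced sampling: the cube method. \emph{Biometrika}, 91.
\bibitem[Devroye et~al.(2018)]{DMR} Devroye, L., Mehrabian, A., and Reddad, T. (2018). The total variation distance between high-dimensional Gaussians. arXiv:1810.08693.
\bibitem[Ding et~al.(2024)]{D24} Ding, Z., Omlor, S., Ickstadt, K., and Munteanu, A. (2024). Scalable Bayesian $p$-generalized probit and logistic regression. \emph{Adv. Data Anal. Classif.}
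\bibitem[Ding et~al.(2026)]{D26} Ding, Z., Ickstadt, K., Klein, N., Munteanu, A., and Omlor, S. (2026). Scalable learning of multivariate distributions via coresets. arXiv:2603.19792.
\bibitem[Geppert et~al.(2017)]{G17} Geppert, L.~N., Ickstadt, K., Munteanu, A., Quedenfeld, J., and Sohler, C. (2017). Random projections for Bayesian regression. \emph{Stat. Comput.}, 27. arXiv:1504.06122.
\bibitem[Huggins et~al.(2016)]{H16} Huggins, J., Campbell, T., and Broderick, T. (2016). Coresets for scalable Bayesian logistic regression. In \emph{NIPS}.
\bibitem[Jambulapati et~al.(2024)]{J24} Jambulapati, A., Lee, J.~R., Liu, Y.~P., and Sidford, A. (2024). Sparsifying generalized linear models. In \emph{STOC}. arXiv:2311.18145.
\bibitem[Leshno et~al.(1993)]{L93} Leshno, M., Lin, V., Pinkus, A., and Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 6.
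\bibitem[Lov\'asz and Vempala(2007)]{LV07} Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 30.
\bibitem[Munteanu(2018)]{M18} Munteanu, A. (2018). \emph{On large-scale probabilistic and statistical data analysis}. Dissertation, TU Dortmund.
\bibitem[Munteanu et~al.(2018)]{MSSW18} Munteanu, A., Schwiegelshohn, C., Sohler, C., and Woodruff, D. (2018). On coresets for logistic regression. In \emph{NeurIPS}.
\bibitem[Naik et~al.(2022)]{N22} Naik, C., Rousseau, J., and Campbell, T. (2022). Fast Bayesian coresets via subsampling and quasi-Newton refinement. In \emph{NeurIPS}. arXiv:2203.09675.
\bibitem[Nazarov(2003)]{Na03} Nazarov, F. (2003). On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. In \emph{Geometric Aspects of Functional Analysis}. Springer.
\end{thebibliography}

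\end{document}
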